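# Causal Edges Couple Unpaired Domains: Sharp Sparsity Bounds without Distinct Error Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sturma et al. (2023) identify the joint distribution of unpaired domains, and the causal graph on their $\ell$ shared latent variables, from pairwise different error distributions and two partial pure children per shared variable. We determine how far these assumptions can be weakened among models with generic edge weights. The errors may be identically distributed, or even Gaussian, because a causal edge that is visible in two domains aligns them. For non-symmetric errors, the least number of zeros needed in a domain's mixing matrix is a domination number of the shared graph. For Gaussian errors and a connected graph with $\ell\ge3$, it is $\binom{\ell}{2}+1$. With two domains, $\ell$ zeros plus one per shared edge identify both the joint distribution and the graph, and fewer fail even for paired data. With identically distributed errors, aligning a domain through $r<\ell$ zeros requires $(\ell!)^{2/r}$ samples up to polynomial factors, and this bound is attained.

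## 1 Introduction

Different measurement technologies often view the same system without ever viewing the same unit. In single-cell biology, for instance, a measurement can destroy the cell. The data then consist of one marginal distribution per domain, and translating between domains requires a joint distribution that was never observed.

Sturma et al. (2023) solve this problem when each domain is a linear mixture of shared and domain-specific variables from a linear causal model. They apply independent component analysis (ICA) in every domain and match components by their distributions. This requires pairwise different, non-symmetric errors. They then recover the shared graph from two partial pure children per shared variable, which requires at least $2\ell(\ell-1)$ zeros in the mixing matrix. They argue that the first assumption is essentially necessary, conjecture that the second is not, and ask for a non-trivial necessary sparsity condition.

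We show that, for generic edge weights, sparsity can replace the distributional assumption, and we determine how much is needed. Our contributions are the following.

1. For non-symmetric errors, with any pattern of equal distributions, every domain needs $\gamma$ zeros, where $\gamma$ is a domination number of the shared graph. The bound is attained whenever identification is possible at all. For a complete graph, one zero per domain is enough.
2. Identifying a shared graph with $\kappa$ edges requires $\ell+\kappa$ zeros. For two unpaired domains this many suffice, with identically distributed errors allowed and, if $\ell\ge3$, without any partial pure child.
3. For Gaussian errors, every domain needs $\binom\ell2+1$ zeros. Given one reference domain, the bound is attained for every connected shared graph with $\ell\geq3$.
4. With identically distributed errors and $r<\ell$ zeros in a domain, every estimator needs $(\ell!)^{2/r}/\mathrm{poly}(\ell)$ samples for random mixing weights. This is tight up to the polynomial factor.

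The difficulty in the constructions is that the graph is unknown, so competitors with other latent variables and other sparsity patterns must be excluded. We find an algebraic relation between the marginals, which genericity forces to hold throughout any competing model. We then rescale the competitor's variables and show that only the true coupling preserves the relation.

Section 2 fixes the setup. Sections 3 to 6 present the four results, and the Appendix contains all proofs.

**Unpaired Multi-Domain Identifiability.** Timilsina et al. (2024) weaken the independence assumptions of Sturma et al. (2023). To align individual components, they still use pairwise different marginals, a common mixing matrix, or paired samples. Zeng et al. (2021) match factors through a shared structure, with two pure children per factor in every domain. Xu et al. (2026) use only covariances, but their mixing matrices agree across domains up to column scaling. We allow unrelated mixing matrices and equal error distributions. We know of no earlier sharp sparsity bound for this setting.

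**Latent Structure Discovery.** When the overall mixing matrix is known, Adams et al. (2021) characterize identifiability among sparsest models by bottleneck and non-redundancy conditions. Dai et al. (2026) characterize distributional equivalence using transversal matroids. The part of Theorem 4.1 that starts from a known mixing matrix is a variant of their ideas. The new point is that, for two domains, losing both the pairing and the distinct errors costs no additional zero.

**Unknown Permutations and Rotations.** Yao et al. (2024) show that a generic low-rank matrix with separately shuffled columns can be restored up to a common permutation. Theorem 3.2 rests on a related property of singular matrices. The number $\binom\ell2$ is the classical count of rotational restrictions in factor analysis (Anderson and Rubin, 1956), where the positions of the zeros are known. Section 6 is related to shuffled regression (Pananjady et al., 2018), from which we borrow the union bound over permutations.

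**Notation.** We write $[n]=\{1,\dots,n\}$. The submatrix of $M$ with rows $Y$ and columns $W$ is $M_{Y,W}$, and $M_k$ is column $k$. Standard basis vectors are $\mathbf e_i$. The lower triangular Cholesky factor of $\Sigma$ is $\operatorname{chol}(\Sigma)$. The reflection of a distribution $P$ on $\mathbb R$ is $-P$.

## 2 Setup

We use the model of Sturma et al. (2023). Let $m\ge2$. An *$m$-domain graph* is a directed acyclic graph (DAG) with shared latent nodes $\mathcal L=[\ell]$, domain-specific latent nodes $I_1,\dots,I_m$, and observed nodes $V=V_1\cup\dots\cup V_m$. Each edge lies within $\mathcal L$, lies within one $I_e$, or points from $S_e=\mathcal L\cup I_e$ to $V_e$. A *model* adds edge weights and independent errors $\varepsilon_i\sim P_i$ with mean zero and variance one:
$$Z=AZ+\varepsilon,\qquad X=GZ=B\varepsilon,\qquad B=G(I-A)^{-1}.$$
Here $a_{jk}$ and $g_{vk}$ are the weights of $k\to j$ and $k\to v$. Only the marginal distributions of the vectors $X^e=X_{V_e}$ are observed.

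The *shared graph* $\mathcal G_{\mathcal L}$ is the subgraph on $\mathcal L$. The children $\operatorname{ch}(k)$ and the terms *sink* and *isolated* refer to this subgraph. For $k\in\mathcal L$, let $N_k$ be the set of observed nodes that receive no edge from $k$. The number of *zeros* in domain $e$ is
$$z_e=\sum_{k\in\mathcal L}|N_k\cap V_e|.$$
An observed node whose only shared parent is $k$ is a *partial pure child* of $k$. Two latent nodes $i,j$ are *tied* if $P_i=\pm P_j$.

In Sections 3 and 4 we assume the following.

- **(A1)** (Full rank.) Each $G_{V_e,S_e}$, equivalently each $B_{V_e,S_e}$, has full column rank.
- **(A2)** (Generic weights.) The edge weights are algebraically independent over $\mathbb Q$.
- **(A3)** (Non-symmetric errors.) Every $P_i$ is non-symmetric, and there are no mutually tied nodes $i_1\in I_1,\dots,i_m\in I_m$.

Condition (A1) is Condition (C2) of Sturma et al. Condition (A2) strengthens their rank faithfulness and holds for almost all weights. It says that a rational function over $\mathbb Q$ that vanishes at the given weights vanishes for all weights. Condition (A3) is much weaker than their (C1), since all shared errors may have the same distribution.

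**Definition 2.1.** A *competitor* of a model is a model on any $m$-domain graph that satisfies the same conditions and has the same marginals. We mark its objects by primes. The *joint distribution is identifiable* if all competitors give $X$ the same distribution. The *shared graph is identifiable* if every competitor has $B'=B$ and $A'_{\mathcal L,\mathcal L}=A_{\mathcal L,\mathcal L}$ after relabeling its latent variables and changing their signs.

Some genericity requirement on competitors is unavoidable, because $A'=0$ and $G'=B$ always reproduce the data.

## 3 Joint Distribution

Consider the shared graph $1\to2$, and suppose that node $2$ has a partial pure child in each of two domains. On $\mathcal L$, the two corresponding rows of $B$ are both proportional to $(a_{21},1)$. Exchanging the columns in one domain destroys this proportionality, so the edge aligns the domains even if $P_1=P_2$. The next definition generalizes this example.

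**Definition 3.1.** A *link* is a triple $(k,U,Y)$ with $k\in\mathcal L$, $\emptyset\ne U\subseteq\mathcal L\setminus\{k\}$, $Y\subseteq V$ and $|Y|=|U|+1$, such that:

1. There is an edge $u\to v$ for all $u\in U$ and $v\in Y$.
2. Every directed path from $k$ to $Y$ meets $U$.
3. For each $u\in U$, some directed path from $k$ to $u$ avoids $U\setminus\{u\}$.

For $j\in\mathcal L$, join domains $e$ and $f$ if some link has $j\in\{k\}\cup U$ and $Y$ meets both $V_e$ and $V_f$. We call $j$ *linked* if the resulting graph on $[m]$ is connected. All other latent nodes are *unlinked*.

**Theorem 3.2.** *Suppose that no unlinked shared node is tied to another unlinked node. Then every competitor has the same shared nodes, matrix $B$ and error distributions, up to relabeling and sign changes of the latent variables. In particular, the joint distribution is identifiable.*

**Example 3.3.** Suppose every sink has a partial pure child in every domain, as in the single-cell scenario of Sturma et al. (2023, Example 4.6). If $k$ is a proper ancestor of a sink $u$ with partial pure children $v,v'$, then $(k,\{u\},\{v,v'\})$ is a link. Hence all non-isolated shared nodes are linked, and only isolated nodes need distinctive error distributions.

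**Remark 3.4.** Proposition C.1 of Sturma et al. states that tied shared nodes destroy identifiability. It allows non-generic competitors, which it obtains by exchanging two columns of $B$ in one domain. Theorem 3.2 shows that, for linked nodes, every such competitor has fine-tuned weights. The proof needs (A2) only for finitely many determinants built from entries of $B$ and $B'$.

We now count the zeros that are needed. Say that $K\subseteq\mathcal L$ *covers* its elements and their children. Define
$$\gamma=\min\{|K|:\text{ no two tied shared nodes are both uncovered by }K\}.$$

**Theorem 3.5.**

*(i) If two isolated shared nodes are tied, or if $z_e<\gamma$ for some $e$, then the joint distribution is not identifiable.*

*(ii) Take any $m\ge2$, any shared graph, and any non-symmetric shared errors such that no two isolated nodes are tied. Then there is an $m$-domain graph with this shared graph and $z_2=\dots=z_m=\gamma$ whose joint distribution is identifiable for all generic weights. If $m>\max_k|\operatorname{ch}(k)|$, it also has $z_1=\gamma$.*

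Theorem 3.5 contains the setting of Sturma et al. as the case $\gamma=0$. If all shared errors have the same distribution, $\gamma$ is the least number of nodes that dominate all but one node. It equals $1$ for a complete DAG and $\lfloor\ell/2\rfloor$ for a directed path. With no edges at all, such errors cannot be aligned under any mixing pattern, so the causal relations themselves provide the alignment.

## 4 Identifiability of the Causal Graph

The zeros that align the domains can also reveal the graph. Let $\ell\ge2$, and let $\kappa$ be the number of edges of $\mathcal G_{\mathcal L}$.

**Theorem 4.1.**

*(i) If $|N_k|\le|\operatorname{ch}(k)|$ for some $k\in\mathcal L$, then some competitor has the same $B$ and the same errors but a different graph on $\mathcal L$. Hence identifiability of the shared graph requires $\sum_ez_e\ge\ell+\kappa$, even for paired data.*

*(ii) Under the hypotheses of Theorem 3.5(ii), there is an $m$-domain graph with*
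$$\sum_ez_e\le\ell+\kappa+(m-2)\gamma$$
*whose joint distribution and shared graph are both identifiable for all generic weights. Each of its observed nodes has at least $\ell-1$ shared parents.*

Part (i) gives a necessary condition of the kind requested by Sturma et al. Part (ii) confirms their conjecture, because for $\ell\geq 3$ the construction has no partial pure child. For two domains the bounds coincide.

**Example 4.2.** Let $m=2$, let the shared graph be any orientation of a tree, and let all errors have the same non-symmetric distribution. The least number of zeros that identifies both objects is $2\ell-1$, compared with $2\ell(\ell-1)$ for two partial pure children per node.

## 5 Gaussian Errors

In this section we replace (A3) by the assumption that all errors are standard Gaussian. The marginals are then determined by their covariance matrices, and ICA does not apply. Since $X^e$ and $-X^e$ have the same distribution, we can at best identify the joint distribution *up to domain signs*, that is, up to one sign per domain.

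**Theorem 5.1.**

*(i) If $\ell\geq2$ and $z_e\le\binom\ell2$ for some $e$, then the competitors have uncountably many joint distributions.*

*(ii) For every connected shared graph with $\ell\ge3$ and every $m\ge2$, there is an $m$-domain graph with*
$$z_2=\dots=z_m=\binom\ell2+1$$
*whose joint distribution is identifiable up to domain signs for all generic weights.*

In the construction, domain $1$ is a reference domain with two pure children per shared node. Every other mixing matrix is lower triangular with one further zero in the lower left corner, for a suitable ordering of the shared nodes. Competitors are not required to have this form.

**Remark 5.2.** Both restrictions in (ii) are necessary when $\ell\ge2$. If the shared graph is disconnected, one can flip the signs of a single component in a single domain. If it is $1\to2$, put $s=(1+a_{21}^2)^{1/2}$. Then $(Z_2/s,sZ_1)$ has the same distribution as $(Z_1,Z_2)$, and substituting it in one domain gives a competitor with a different coupling.

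## 6 Finite Samples

Identifiability from few zeros has a statistical cost, even if nearly everything is known. Let $m=2$, let there be no domain-specific nodes, and let $|V_2|=\ell$ and $z_2=r$. Suppose that all errors have the same positive $C^1$ density $p$, with a nonzero third moment, a finite sixth moment, and
$$J=\int(1+x^2)\frac{p'(x)^2}{p(x)}\,dx<\infty.$$
The standardized Gumbel density is an example.

The statistician knows the graph, $p$, $A$ and the mixing matrix of domain $1$. Only the square matrix $B^{(2)}=B_{V_2,\mathcal L}$ is unknown, and it determines the translation from domain $1$ to domain $2$. We draw its rows independently. Row $v$ is standard Gaussian on the subspace that the graph permits, namely the span of the rows of $(I-A)^{-1}$ indexed by the parents of $v$.

An estimator $\widehat B$, based on $n$ samples of $X^2$, *succeeds* if $\|(B^{(2)})^{-1}\widehat B-I\|_F\le1/2$. Let $n^*$ be the least $n\ge1$ for which some estimator succeeds with probability at least $1/2$.

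**Theorem 6.1.** *Let $\ell\ge4$ and $1\le r<\ell$. There are constants $c,C>0$, depending only on $p$, such that the following hold.*

*(i) For every graph and every $A$, we have $n^*\ge c\,\ell^{-9}(\ell!)^{2/r}$.*

*(ii) Suppose that node $1$ is a parent of all other shared nodes and that $|N_1\cap V_2|=r$. Suppose also that the numbers $1,|a_{21}|,\dots,|a_{\ell1}|$ lie in $(0,1]$ and are pairwise at least $\ell^{-3}$ apart. Then $n^*\le C\,\ell^{14}(\ell!)^{2/r}$.*

Theorem 6.1 says that a single zero can align a domain, but only with about $(\ell!)^2$ samples. A sample size polynomial in $\ell$ requires $r=\Omega(\ell)$ zeros, whatever the graph.

## 7 Discussion

We gave matching lower bounds and constructions for the sparsity needed to couple unpaired domains. The number of zeros per domain is $0$ for pairwise different errors, a domination number for tied non-symmetric errors, and $\binom\ell2+1$ for Gaussian errors. These results compare generic models with generic competitors.

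Our bounds concern the best placement of the zeros, and we do not classify all identifiable placements. We also leave open the exact total in Theorem 4.1 for $m>2$, and whether the Gaussian reference domain can be dispensed with.

## References

Adams, J., Hansen, N. R., and Zhang, K. (2021). Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Third Berkeley Symposium*, volume 5.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing*, 36.

Dai, H., Albrecht, I., Spirtes, P., and Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. *ICLR*. arXiv:2603.04780.

Eriksson, J. and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11.

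Lang, S. (2002). *Algebra*, third edition. Springer.

Pananjady, A., Wainwright, M. J., and Courtade, T. A. (2018). Linear regression with shuffled data: Statistical and computational limits of permutation recovery. *IEEE Transactions on Information Theory*, 64.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, second edition. MIT Press.

Sturma, N., Squires, C., Drton, M., and Uhler, C. (2023). Unpaired multi-domain causal representation learning. *NeurIPS*. arXiv:2302.00993.

Timilsina, S., Shrestha, S., and Fu, X. (2024). Identifiable shared component analysis of unpaired multimodal mixtures. *NeurIPS*. arXiv:2409.19422.

Xu, D., Parkkonen, L., Magliacane, S., and Hyvärinen, A. (2026). Identifying dependent components from multi-domain linear mixtures. *ICML*. arXiv:2610.28330.

Yao, Y., Peng, L., and Tsakiris, M. C. (2024). Unlabeled principal component analysis and matrix completion. *JMLR*. arXiv:2101.09446.

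Zeng, Y., Shimizu, S., Cai, R., Xie, F., Yamamoto, M., and Hao, Z. (2021). Causal discovery with multi-domain LiNGAM for latent factors. *IJCAI*. arXiv:2009.09176.

## A Proofs

### Proof of Theorem 3.2

We use the uniqueness of linear ICA (Comon, 1994; Eriksson and Koivunen, 2004). Suppose $M\varepsilon$ and $M'\varepsilon'$ have the same distribution, both matrices have full column rank, and both vectors have independent standardized non-Gaussian coordinates. Then $M'=M\Psi$ and $\varepsilon'\sim\Psi^\top\varepsilon$ for a signed permutation matrix $\Psi$.

Given a competitor, we therefore have bijections $\tau_e:S_e\to S'_e$ and signs $\sigma_e(j)$ with
$$B'_{V_e,\tau_e(j)}=\sigma_e(j)B_{V_e,j},\qquad P'_{\tau_e(j)}=\sigma_e(j)P_j.\tag{1}$$

*Step 1: Links give generic singular blocks.* Fix a link $(k,U,Y)$ and put $W=\{k\}\cup U$. Splitting each path from $k$ to $Y$ at its first node in $U$ gives $B_{Y,k}=B_{Y,U}\,b$ for a vector $b$. Thus $B_{Y,W}$ is singular for all weights.

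The paths in part 3 of Definition 3.1 contain a directed tree with root $k$ and leaf set $U$. Set all weights to zero except those on this tree and those from $U$ to $Y$. Then $B_{Y,U}=G_{Y,U}$ is arbitrary, and the edges into the leaves make $b$ arbitrary. Hence, as the weights vary, the blocks $B_{Y,W}$ are dense among the singular matrices.

*Step 2: If $j\in W$ and $Y$ meets $V_e$ and $V_f$, then $\tau_e(j)=\tau_f(j)$.* Put $h=\tau_e(j)$. By (1), the equation $\det B_{Y,W}=0$ is a polynomial relation over $\mathbb Q$ among the entries of $B'$. By (A2), it holds for all weights on the competitor's graph. For invertible diagonal $\Lambda$,
$$B'\Lambda=G'\Lambda\,(I-\Lambda^{-1}A'\Lambda)^{-1}.$$
So the relation survives any rescaling of column $h$ of $B'$. By continuity, it survives setting this column to zero.

Mark the position $(v,i)\in Y\times W$ if $\tau_g(i)=h$, where $g$ is the domain of $v$. Each row has at most one mark, and the rows in $V_e$ are marked in column $j$. Let $q(M)$ be the determinant of $M$ after its marked entries are set to zero. We have shown that $q(B_{Y,W})=0$. By (A2) and Step 1, $q$ vanishes on all singular matrices.

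Almost every matrix can be made singular by changing one marked entry, which does not affect $q$. Therefore $q\equiv0$, that is, every permutation meets a marked position. By the Frobenius–König theorem, there is a fully marked $a\times b$ block with $a+b=|W|+1$. Since no row has two marks, this block is a whole column. The rows in $V_e$ show that it is column $j$. Thus $\tau_f(j)=h$.

*Step 3: Matching all nodes.* If $j$ is linked, Step 2 shows that $\tau_e(j)$ does not depend on $e$. It is therefore a shared node of the competitor.

Now let $j$ be shared and unlinked. The nodes $\tau_e(j)$ all have distribution $\pm P_j$, so by (A3) one of them, say $h=\tau_e(j)$, is shared. For any $f$, the node $i=\tau_f^{-1}(h)$ is unlinked, since otherwise $\tau_e(i)=h$ and $j=i$ would be linked. It also has distribution $\pm P_j$, so $i=j$ by hypothesis. Again $\tau_e(j)$ does not depend on $e$.

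A further shared node of the competitor would have mutually tied preimages in $I_1,\dots,I_m$, contrary to (A3). Finally, (1) and non-symmetry show that $\sigma_e(j)$ does not depend on $e$ for shared $j$. Hence the maps in (1) combine into one signed relabeling. ∎

### Proof of Theorem 3.5

(i) For tied $i,j\in\mathcal L$, let $\Psi$ be the signed transposition of $i$ and $j$ that preserves the distribution of $\varepsilon_{\mathcal L}$. Replacing $B_{V_e,\mathcal L}$ by $B_{V_e,\mathcal L}\Psi$ preserves the marginals and (A1). By (A1), it changes
$$\operatorname{Cov}(X^e,X^f)=B_{V_e,\mathcal L}B_{V_f,\mathcal L}^\top\qquad(f\ne e).$$
It remains to realize this replacement with generic weights. If $i$ and $j$ are isolated, we exchange their edges into $V_e$, with the appropriate sign.

If $z_e<\gamma$, the set $K=\{k:N_k\cap V_e\ne\emptyset\}$ leaves two tied nodes $i,j$ uncovered. With $A_0=A_{\mathcal L,\mathcal L}$, put
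$$G'_{V_e,\mathcal L}=G_{V_e,\mathcal L}(I-A_0)^{-1}\Psi(I-A_0).$$
For $k\in K$, column $k$ of $I-A_0$ is supported on $\{k\}\cup\operatorname{ch}(k)$ and is fixed by $\Psi$. So every column of $G_{V_e,\mathcal L}$ that contains a zero is unchanged. The replacement is thus an involution of the weight space of the same graph, given by integer polynomials. Such a map preserves algebraic independence.

(ii) We may choose a minimizing set $K$ without sinks. A non-isolated sink in $K$ can be replaced by a parent. An isolated node in $K$ is, by minimality, tied to exactly one uncovered node. That node is not isolated, so we can instead cover it by a non-sink.

Use no domain-specific nodes. Choose pairwise disjoint sets $N_k$ for $k\in K$, each with one node in every domain $e\ge2$ and $\max\{1,|\operatorname{ch}(k)|+2-m\}$ nodes in domain $1$. Set $N_k=\emptyset$ for $k\notin K$. Add to each domain $\ell$ nodes that have all shared nodes as parents, so that (A1) holds. The numbers $z_e$ are as claimed.

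For $k\in K$, every $Y\subseteq N_k$ of size $|\operatorname{ch}(k)|+1$ gives a link $(k,\operatorname{ch}(k),Y)$. Such a $Y$ can be chosen to meet any two domains. Hence all covered nodes are linked, and Theorem 3.2 applies. ∎

### Proof of Theorem 4.1

In this proof, $B$ and $G$ are restricted to their shared columns, and $A=A_{\mathcal L,\mathcal L}$. The matrix $B$ is determined by the recursion
$$B_k=G_k+\sum_{j\in\operatorname{ch}(k)}a_{jk}B_j.\tag{2}$$

(i) First suppose that $\operatorname{ch}(k)\ne\emptyset$. Let $\mathbb F$ be the field generated by the weights of the edges that do not leave $k$. Consider the vectors $\mathbf e_v$ for $v\notin N_k$ and $B_j$ for $j\in\operatorname{ch}(k)$. They have entries in $\mathbb F$, and there are at least $|V|$ of them.

If they are dependent, choose a basis of their span consisting of these $\mathbf e_v$ and a proper subset of the $B_j$. Otherwise they span $\mathbb R^V$, and we choose the standard basis. Use the coordinates of $B_k$ in the chosen basis as the new weights leaving $k$. They are the image of the old weights under a surjective $\mathbb F$-linear map, so they are algebraically independent over $\mathbb F$. By (2), $B$ is unchanged, and $k$ has lost a shared child.

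Now suppose that $k$ is a sink, so that $N_k=\emptyset$. If there is another sink $j$, add the edge $k\to j$ with a weight $a$ transcendental over all other weights, and replace $G_k$ by $G_k-aB_j$. This preserves $B$ and genericity.

Otherwise, the second to last node $j$ in a topological order has $\operatorname{ch}(j)=\{k\}$. Put $a=a_{kj}$, replace $j\to k$ by $k\to j$ with weight $1/a$, and set
$$G'_j=G_j+aG_k,\qquad G'_k=-G_j/a.$$
The new graph is acyclic, and $B$ is unchanged by (2). The new weights are as many as the old ones and generate the same field, so they are generic.

Summing $|N_k|\ge|\operatorname{ch}(k)|+1$ over $k$ gives the bound $\ell+\kappa$.

(ii) Take $K$ as in the proof of Theorem 3.5(ii). Choose pairwise disjoint sets $N_k$ for all $k\in\mathcal L$. For $k\notin K$, let $|N_k|=|\operatorname{ch}(k)|+1$. For $k\in K$, let $N_k$ have size $\max\{|\operatorname{ch}(k)|+1,m\}$ and meet every domain. Add $\ell$ fully connected nodes to each domain. Since $K$ contains no sinks, the number of zeros is as claimed. As before, Theorem 3.2 lets us assume that a competitor has $B'=B$.

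Define
$$T=\begin{pmatrix}G\\I-A\end{pmatrix}=\begin{pmatrix}B\\I\end{pmatrix}(I-A),$$
and define $T'$ in the same way. These matrices have full column rank, the same column space, and the same linear dependencies among their rows. In any minor, different matchings of nonzero entries give different monomials in the weights. By (A2), a set of rows of either matrix is therefore independent exactly when it can be matched to distinct columns through nonzero entries.

Fix $k$. Let $F$ consist of $|\operatorname{ch}(k)|+1$ rows from $N_k$ together with the rows of $I-A$ indexed by $\mathcal L\setminus(\{k\}\cup\operatorname{ch}(k))$. Then $|F|=\ell$, and $T_k$ vanishes on $F$. Because the sets $N_j$ are disjoint, each nonempty set $W\subseteq\mathcal L\setminus\{k\}$ of columns has nonzero entries in at least
$$|\operatorname{ch}(k)|+1+|W\setminus\operatorname{ch}(k)|\ge|W|+1$$
rows of $F$. By Hall's theorem, any $\ell-1$ rows of $F$ are independent. So $F$ is minimally dependent in $T$, and hence in $T'$.

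By Hall's theorem for $T'$, some subset of $F$ is supported on fewer columns than it has rows. By minimality, this subset is $F$, so a column of $T'$ vanishes on $F$. As $F$ has rank $\ell-1$, this column is proportional to $T_k$.

This holds for every $k$, so $I-A'$ arises from $I-A$ by permuting and scaling columns. By acyclicity, only the identity permutation leaves the diagonal free of zeros. The unit diagonal then fixes the scaling, and $A'=A$. ∎

### Proof of Theorem 5.1

We need two lemmas.

**Lemma A.1.** *Let $R$ be positive definite, and suppose that its nonzero entries form a connected graph. Then the indices can be ordered so that $w=\operatorname{chol}(R)^{-1}\mathbf e_1$ has no zero entry.*

*Proof.* We have $w_k\ne0$ exactly when $((R_{[k],[k]})^{-1})_{k1}\neq0$. Let $x=R^{-1}\mathbf e_1$. By induction, it suffices to find $v\ne1$ with $x_v\ne0$ whose removal leaves the graph connected, and to place $v$ last.

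Since node $1$ has a neighbor, $x$ is not a multiple of $\mathbf e_1$. Choose $v$ with $x_v\ne0$ at maximal distance from $1$. Suppose that removing $v$ leaves a component $C$ not containing $1$. Then $R_{C,C}x_C+R_{C,v}x_v=0$ with $R_{C,v}\ne0$, so $x_C\ne0$. This contradicts the choice of $v$. ∎

Write $\rho_{ab\cdot C}$ for the partial correlation of $Z_a$ and $Z_b$ given $Z_C$.

**Lemma A.2.** *If $\rho_{ab\cdot C}^2=\rho_{a'b'\cdot C'}^2\ne0$ at generic weights, then there is a set $U$ of nodes with $U\setminus C=\{a,b\}$ and $U\setminus C'=\{a',b'\}$.*

*Proof.* Both sides are rational functions over $\mathbb Q$, so they agree for all weights. A partial correlation vanishes for all weights exactly under d-separation (Spirtes et al., 2000). Thus the two d-connection statements hold in the same subgraphs. Take an edge-minimal such subgraph, and let $U$ be its set of nodes of degree one.

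Recall that d-connection is equivalent to the existence of a walk whose colliders lie in $C$ and whose non-colliders lie outside $C$. Truncate such a walk so that $a$ and $b$ occur only as its endpoints. By minimality it uses all edges, so $a,b\in U$. Any other node of $U\setminus C$ lies on no path between $a$ and $b$, and on no directed path from a collider of such a path to $C$. Its edge could be deleted, which contradicts minimality. The same argument applies to $a',b',C'$. ∎

*Proof of (i).* Let $\mathbb F$ be the countable field generated by all weights outside $G_0=G_{V_e,\mathcal L}$. Put $Q=(I-A_{\mathcal L,\mathcal L})^{-1}$ and $\psi(M)=MQQ^\top M^\top$. Replacing $G_0$ by any $M$ with $\psi(M)=\psi(G_0)$ preserves the marginals and (A1). Different choices of $M$ give different cross-covariances. So it suffices to find uncountably many such $M$ whose nonzero entries are algebraically independent over $\mathbb F$.

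Let $\mathcal W$ be the space of matrices that vanish wherever $G_0$ does. It has codimension $z_e\le\binom\ell2$. By genericity, the differential of $\psi|_{\mathcal W}$ has maximal rank at $G_0$, and hence constant rank nearby.

If this differential is not injective, the fiber in $\mathcal W$ contains a non-constant analytic arc through $G_0$. Every nonzero polynomial on $\mathcal W$ over $\mathbb F$ is nonzero at $G_0$, so it has only countably many zeros on the arc. All but countably many points of the arc are therefore generic.

Suppose instead that the differential is injective. The orbit $\{G_0QOQ^{-1}:O\text{ orthogonal}\}$ has dimension $\binom\ell2$, and $\psi$ is constant on it. Its tangent space meets $\mathcal W$ trivially and is therefore a complement of $\mathcal W$. Hence the map
$$(M,H)\mapsto MQ(I+H)(I-H)^{-1}Q^{-1},\qquad M\in\mathcal W,\quad H^\top=-H,$$
has an image with nonempty interior. Its composition with any nonzero polynomial over $\mathbb F$ is a nonzero rational function over $\mathbb F$, and remains nonzero after substituting the generic value $M=G_0$. For almost every $H$, the image of $(G_0,H)$ is thus a generic matrix without zeros. ∎

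*Proof of (ii).* Use no domain-specific nodes, and let domain $1$ consist of two pure children of each shared node. Let $\widetilde Z_k$ be the standardized first child of $k$, and put $R=\operatorname{Cov}(\widetilde Z)$. Up to signs, $R$ is the correlation matrix of $Z$, so its nonzero entries form a connected graph.

Order the nodes as in Lemma A.1; by (A2), one ordering works for all generic weights. Put $L=\operatorname{chol}(R)$ and $w=L^{-1}\mathbf e_1$. Then $w_1=1$ and
$$w_1^2+\dots+w_k^2=((R_{[k],[k]})^{-1})_{11}=\prod_{i=2}^k\big(1-\rho^2_{1i\cdot\{2,\dots,i-1\}}\big)^{-1}.\tag{3}$$
For $e\ge2$, let the mixing matrix be $\ell\times\ell$ and lower triangular, with one further zero at position $(\ell,1)$.

Fix $e\geq2$, and write $X^e=M\widetilde Z$ and $\Sigma=MRM^\top$. Then $\operatorname{chol}(\Sigma)=MLD$ for a diagonal sign matrix $D$. The last row $c$ of $\operatorname{chol}(\Sigma)D$ satisfies
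$$\sum_{i=1}^\ell c_iw_i=M_{\ell1}=0.\tag{4}$$

Let $\mathbb F$ be the field of reals algebraic over $\mathbb Q(A)$. The vector $c$ is the image of the $\ell-1$ weights in the last row under an $\mathbb F$-linear bijection onto $w^\perp$. Consequently:

(∗) Every polynomial over $\mathbb F$ that vanishes at $c$ vanishes on $w^\perp$.

In particular, no nonempty proper subsum of (4) vanishes. Now fix a competitor.

*Step 1: The competitor has the same shared variables.* The ranks of the covariance matrices give $|S'_1|=|S'_e|=\ell$. The two children of $k$ are proportional random variables, so their rows in $G'$ are proportional. By (A2), both rows have a single nonzero entry, in the same column. Thus the competitor's latent variables in domain $1$ are the $\widetilde Z_k$, up to scaling. Since the graph of $R$ is connected, they are either all shared or all domain-specific.

By (3), $w_2^2$ is a rational function of $A$ over $\mathbb Q$. It is nonzero at the true weights and zero at $A=0$, so $w_2$ is transcendental. A nonzero polynomial over $\mathbb Q$ vanishing at $c$ would, by (∗), have the linear factor $x_1+w_2x_2+\dots+w_\ell x_\ell$. This is impossible, because its normalized factors have algebraic coefficients. So the entries of $c$ are algebraically independent over $\mathbb Q$.

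If the competitor had no shared nodes, $c$ and $w$ would be algebraic over disjoint sets of its weights. The entries of $c$ would then remain algebraically independent over $\mathbb Q(w)$, contradicting (4). Hence all its latent variables are shared, and it has $X^e=M'\widetilde Z$ for an invertible $M'$. We must show that $M'=\pm M$.

*Step 2: Equation (4) holds for all weights near the competitor's.* Regard $c$ and $w$ as functions of the marginal covariance matrices, with $D$ fixed. The product of $\sum_is_ic_iw_i$ over all $s\in\{\pm1\}^\ell$ is an integer polynomial in the squares $c_i^2w_i^2$. These squares are rational functions of the covariances over $\mathbb Q$. By (A2), the product vanishes identically in the competitor's weights. At its given weights, only the two factors with constant $s$ vanish, since no proper subsum of (4) is zero. The claim follows by continuity.

*Step 3: $M'$ is triangular after permuting its columns.* Rescale the competitor's edges into $V_e$ by $\Lambda=\operatorname{diag}(\lambda)$. This leaves $w$ fixed and replaces $\Sigma$ by $\Sigma(\lambda)=M'\Lambda R\Lambda M'^\top$. Let $\Delta_i(\lambda)$ be the leading principal minors of $\Sigma(\lambda)$, with $\Delta_0=1$. By the determinantal formula for Cholesky factors, (4) becomes
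$$\sum_{i=1}^\ell\frac{f_i(\lambda)}{\sqrt{\Delta_{i-1}(\lambda)\Delta_i(\lambda)}}=0$$
near $\lambda=(1,\dots,1)$, for real polynomials $f_i$.

Over a field of characteristic zero, square roots of nonzero elements that are distinct modulo squares are linearly independent (Kummer theory; Lang, 2002, Chapter VI). Group the terms by the class of $\Delta_{i-1}\Delta_i$ modulo squares in $\mathbb R(\lambda)$. Each group then sums to zero. Since no proper subsum vanishes at $\lambda=(1,\dots,1)$, there is only one group. It follows that $\Delta_i$ is a square for even $i$, and that $\Delta_1\Delta_i$ is a square for odd $i$. By unique factorization, these are squares of polynomials.

We claim that if $\Delta_i=q^2$, then the first $i$ rows of $M'$ are supported on $i$ columns. The polynomial $q$ has degree at most one in each variable. It has no zero in $(\mathbb R\setminus\{0\})^\ell$, where $\Sigma(\lambda)$ is positive definite. So $q$ is a monomial. Indeed, otherwise $q=\lambda_jq_1+q_0$ for some $j$ and nonzero polynomials $q_0,q_1$ in the other variables, and we could solve for $\lambda_j\ne0$. At the indicator vector of an $i$-element set $W$, the value of $\Delta_i$ is $\det(M'_{[i],W})^2\det R_{W,W}$. Hence only one of the minors $\det M'_{[i],W}$ is nonzero, which proves the claim.

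In particular, the first two rows are supported on two columns $a,b$, and $\Delta_1$ depends only on $\lambda_a,\lambda_b$. Clearing these columns from the third row by row operations gives $\Delta_3=\lambda_a^2\lambda_b^2h$, where $h$ depends only on the other variables. Set those variables to $1$ in the square $\Delta_1\Delta_3$. As $h$ is then a positive constant, $\Delta_1$ is a square. So all $\Delta_i$ are squares, and by the claim
$$M'\widetilde Z=M''(\widetilde Z_{\pi(1)},\dots,\widetilde Z_{\pi(\ell)})^\top$$
for a permutation $\pi$ and a lower triangular $M''$.

*Step 4: The permutation and the signs.* Let $L'$ be the Cholesky factor of the covariance matrix of the permuted vector. Let $D'$ contain the signs of the diagonal of $M''$. After reindexing $\lambda$, we have $\operatorname{chol}(\Sigma(\lambda))=M''\Lambda L'D'$. Step 2 then gives
$$\sum_jM''_{\ell j}\lambda_jy_j=0,\qquad y=L'D'Dw,$$
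for all $\lambda$ near $(1,\dots,1)$. Thus $M''_{\ell j}y_j=0$ for every $j$. Since $y_1=\pm1$, we get $M''_{\ell1}=0$.

The vector $c$ is the last row of $M''L'D'D$. A second zero in the last row of $M''$ would therefore give two independent linear equations for $c$ over $\mathbb F$, contrary to (∗). Hence $y=\pm\mathbf e_1$, that is,
$$L'^{-1}\mathbf e_1=\pm D'Dw.\tag{5}$$
Applying (3) to both orderings gives
$$\rho^2_{1k\cdot\{2,\dots,k-1\}}=\rho^2_{\pi(1)\pi(k)\cdot\{\pi(2),\dots,\pi(k-1)\}}\ne0\qquad(2\le k\le\ell).$$
For $k=2$, Lemma A.2 yields $\{\pi(1),\pi(2)\}=\{1,2\}$.

Suppose that $\pi(1)=2$. For $k=3$, the lemma yields $\pi(3)=3$, so $\rho^2_{13\cdot2}=\rho^2_{23\cdot1}$. The identity
$$(1-\rho^2_{13\cdot2})(1-\rho_{23}^2)=(1-\rho^2_{23\cdot1})(1-\rho^2_{13})$$
gives $\rho_{13}^2=\rho_{23}^2$. By the lemma both vanish, so $\rho_{13\cdot2}=0$, a contradiction.

Thus $\pi(1)=1$, and the lemma gives $\pi(k)=k$ by induction. Now $L'=L$. Since $w$ has no zero entry, (5) gives $D'=\pm D$. Therefore $M'=\operatorname{chol}(\Sigma)D'L^{-1}=\pm M$. ∎

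### Proof of Theorem 6.1

Write $B$ for $B^{(2)}$. Constants depend only on $p$.

*Proof of (i). Step 1: Conditioning.* We show that $\|B^{-1}\|\le C\ell^4$ with probability at least $0.9$. For a matrix of full row rank, the squared Frobenius norm of its pseudoinverse is $\sum_vd_v^{-2}$, where $d_v$ is the distance of row $v$ from the span of the others. Suppose there are at most $\ell$ rows and each $d_v$ is stochastically at least $|N(0,1)|$. A union bound then shows that this norm is at most $C\ell^{3/2}$ with probability at least $0.99$.

This applies to the block formed by the $q$ rows of $B$ whose nodes lack a shared parent. Each such row is standard Gaussian on a subspace of codimension at most $r-q+1$. Since $r<\ell$, this subspace contains a unit vector orthogonal to the other $q-1$ rows.

After reordering the rows and applying a rotation adapted to this block, $B$ takes the form
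$$\begin{pmatrix}H_0&0\\H_1&H_2\end{pmatrix},$$
where $H_1$ and $H_2$ have independent standard Gaussian entries. With probability at least $0.9$, we have $\|H_0^{-1}\|,\|H_2^{-1}\|\le C\ell^{3/2}$ and $\|H_1\|\le C\ell$. Block inversion gives the claim.

*Step 2: Nearby matrices give nearby samples.* Let $\|E\|_F\le0.1$, and put $\phi=p'/p$ and $H=(I+tE)^{-1}E$. For $t\in[0,1]$, the score of the family $(I+tE)\varepsilon$ is
$$-\sum_iH_{ii}\big(1+\varepsilon_i\phi(\varepsilon_i)\big)-\sum_{i\ne j}H_{ij}\phi(\varepsilon_i)\varepsilon_j.$$
Integration by parts gives $\mathbb E\phi(\varepsilon_i)=0$ and $\mathbb E\varepsilon_i\phi(\varepsilon_i)=-1$, and hence $J\ge1$. The random factors in the score have mean zero and variance at most $J$. They are uncorrelated except for the pairs $(i,j),(j,i)$. So the Fisher information is at most $2J\|H\|_F^2$.

Integrating over $t$ shows that the square roots of the densities of $\varepsilon$ and $(I+E)\varepsilon$ are within $\sqrt J\|E\|_F$ in $L^2$. Hence $n$ samples from $B\varepsilon$ and from $B(I+E)\varepsilon$ are within $\sqrt{nJ}\|E\|_F$ in total variation.

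*Step 3: Hiding the zeros.* Independently of $B$, let $\Xi$ have independent rows that are standard Gaussian on the orthogonal complements of the permitted subspaces. These complements have total dimension $r$. Put
$$\delta=(10/\ell!)^{1/r}\le1,\qquad B_\delta=B+\delta\Xi.$$
The density of $B_\delta$ is at most $\delta^{-r}$ times that of a matrix with independent standard Gaussian entries.

Fix an estimator, and let $\mathcal E(M)$ be the event $\|M^{-1}\widehat B-I\|_F<1$. Suppose the data are generated from a standard Gaussian matrix $M$. As $\Psi$ ranges over the permutation matrices, the events $\mathcal E(M\Psi)$ are equally likely, because the errors are identically distributed. They are disjoint, because distinct permutation matrices are at least $2$ apart. So $\mathcal E(M)$ has probability at most $1/\ell!$. For data generated from $B_\delta$, the event $\mathcal E(B_\delta)$ thus has probability at most $\delta^{-r}/\ell!=0.1$.

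Write $B_\delta=B(I+E)$. By Step 1 and $\mathbb E\|\Xi\|_F^2=r<\ell$, we have $\|E\|_F\le\eta:=C\delta\ell^{9/2}$ with probability at least $0.8$. Suppose that $\sqrt{nJ}\,\eta\le0.1$. When $\|E\|_F\le\eta$, success implies $\mathcal E(B_\delta)$, since
$$\|B_\delta^{-1}\widehat B-I\|_F\le\frac{1/2+\eta}{1-\eta}<1.$$
By Step 2, the success probability is at most $0.2+0.1+0.1<1/2$. Therefore
$$n^*\ge\frac1{100J\eta^2}\ge c\,\ell^{-9}(\ell!)^{2/r}.\qquad∎$$

*Proof of (ii). Step 1: ICA.* Let $\mu\ne0$ be the third moment of $p$, and put $\theta=C\ell^{3/2}/\sqrt n$. By Chebyshev's inequality, with probability at least $0.9$ the empirical second and third moment tensors of $\varepsilon$ are within $\theta$ of $I$ and $\mu\sum_i\mathbf e_i^{\otimes3}$ in Frobenius norm. Choose an invertible $\widetilde B$ for which the transformed data $\widetilde B^{-1}X^2$ have this property. On this event such a matrix exists, namely $B$.

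For small $\theta$, the matrix $M=\widetilde B^{-1}B$ satisfies
$$MM^\top=I+O(\theta),\qquad\sum_jM_{ij}^2M_{kj}=\mathbb 1_{i=k}+O(\theta).$$
The case $k=i$ shows that row $i$ has an entry $M_{i\pi(i)}=1+O(\theta)$, and that its remaining entries have squared norm $O(\theta)$. The case $k\ne i$ then gives $M_{k\pi(i)}=O(\theta)$, so $\pi$ is a permutation. Thus, once $\ell\theta$ is small, $B^{-1}\widetilde B$ is within $\tau=C\ell\theta$ of a permutation matrix in Frobenius norm.

*Step 2: Matching.* Let $w$ be the first column of $I-A$, and let $Y=N_1\cap V_2$. The rows of $B_{Y,\mathcal L}$ are independent standard Gaussian vectors on $w^\perp$. Output the column permutation $\widehat B$ of $\widetilde B$ that minimizes $\|\widehat B_{Y,\mathcal L}w\|$.

There is one candidate $B(\Psi+E_\Psi)$ for each permutation matrix $\Psi$, with $\|E_\Psi\|_F\le\tau$. We have $\|w\|\le\sqrt\ell$, and $\|B\|_F\le4\ell$ with probability at least $15/16$. The objective of each candidate then differs from $\|B_{Y,\mathcal L}\Psi w\|$ by at most $\xi=4\ell^{3/2}\tau=O(\ell^4/\sqrt n)$.

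For $\Psi=I$, the vector $B_{Y,\mathcal L}\Psi w$ is zero. For $\Psi\ne I$, it has $r$ independent centered Gaussian coordinates with variance
$$\operatorname{dist}(\Psi w,\mathbb Rw)^2\ge\tfrac12\min_\pm\|\Psi w\pm w\|^2\ge\ell^{-6}.$$
The probability that some $\Psi\ne I$ has $\|B_{Y,\mathcal L}\Psi w\|\le2\xi$ is therefore at most $\ell!\,(2\xi\ell^3)^r$. For $n\ge C\ell^{14}(\ell!)^{2/r}$, this is at most $0.1$, and also $\tau\le1/2$. The estimator then succeeds with probability at least $1-0.1-1/16-0.1>1/2$. ∎
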